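\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator*{\Min}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The exact step size threshold of hybrid alternating minimization\\ with a delayed block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid alternating minimization method takes a proximal gradient step of length $1/(\gamma L)$ in one block and minimizes exactly in the other. We ask how large $\gamma$ must be when the exact minimizations run in parallel with the gradient steps and arrive $\tau\geq1$ iterations late. We prove that the objective values converge to the optimum on every convex composite problem with bounded level sets if and only if
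$$\gamma\geq\gamma_\tau:=-\min_\theta\,(\cos\theta+\cos2\theta+\cdots+\cos\tau\theta).$$
Here $\gamma_1=1$, $\gamma_2=9/8$, and $\gamma_\tau/\tau\to0.2172\ldots$ Above the threshold the rate is $\mathcal{O}(1/k)$. Below it, the method can circle forever on a smooth strongly convex function. Quadratic couplings are not the worst case: for them $\gamma\geq1$ suffices at every delay.
\end{abstract}

\section{Introduction}
Consider the two-block convex problem
\begin{equation}\label{problem}
\Min_{x\in\RR^{n_1},\,y\in\RR^{n_2}}\ \Psi(x,y):=f(x)+H(x,y)+g(y),
\end{equation}
where $\nabla_xH$ is $L$-Lipschitz in $x$. The alternating minimization (AM) method minimizes $\Psi$ over $x$ and over $y$ in turn, and converges at the rate $\mathcal{O}(1/k)$ \cite{beck}. The PALM method \cite{bolte} replaces both minimizations by proximal gradient steps. Zhang and Cheng \cite{zhang} proposed two further schemes. AM-variant-I is a hybrid, which linearizes in $x$ with step size $1/(\gamma L)$, $\gamma>1$, and keeps the exact minimization in $y$. AM-variant-II makes PALM parallel by letting one block read an old value of the other.

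It is natural to make the hybrid parallel in the same way. If the exact minimizations are handed to other processors, their results come back after some number $\tau$ of gradient steps. With $c=\gamma L$, this gives the \emph{delayed AM-variant-I}:
\begin{subequations}\label{scheme}
\begin{align}
&x^{k+1}=\arg\min_x\Big\{f(x)+\langle x-x^k,\nabla_xH(x^k,y^{k-\tau})\rangle+\frac c2\|x-x^k\|^2\Big\},\\
&y^{k+1}\in\arg\min_y\{H(x^{k+1},y)+g(y)\}.
\end{align}
\end{subequations}
It starts from $x^0\in\dom f$ and a minimizer $y^0$ of $H(x^0,\cdot)+g$. We write $z^k=(x^k,y^k)$ and set $z^k=z^0$ for $k<0$. The case $\tau=0$ is AM-variant-I. For $\tau=1$, the points $x^{k+1}$ and $y^k$ can be computed simultaneously, as in AM-variant-II. A constant delay cannot destabilize the original AM method, which merely splits into $\tau+1$ interleaved runs. In \eqref{scheme} the proximal term ties these runs together. \emph{For which $\gamma$ does the scheme still converge?}

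Delayed block and gradient methods have a large literature \cite{bertsekas}. The closest work known to us is the asynchronous PALM method of Davis \cite{davis}, in which all blocks are linearized; see also \cite{sun}. For delayed proximal gradients, Feyzmahdavian and Johansson \cite{feyz} obtained complexity bounds linear in the delay. Arjevani, Shamir and Srebro \cite{arjevani} gave an order-tight analysis of delayed gradient descent on quadratics. The step size conditions in these papers are sufficient ones, and most allow variable delays. The usual technique bounds the delay error through a Lipschitz constant, and for \eqref{scheme} it leads to the condition $\gamma>\tau+\frac12$. We know of no earlier exact condition for this scheme.

In this paper we show that, for every $\tau\geq1$, the exact condition is
\begin{equation}\label{threshold}
\gamma\geq\gamma_\tau:=-\min_{\theta\in\RR}\sum_{j=1}^\tau\cos j\theta .
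\end{equation}
The first values are $\gamma_1=1$, $\gamma_2=9/8$ and $\gamma_3=(17+7\sqrt7)/27\approx1.316$. Thus the whole range $\gamma>1$ of \cite{zhang} tolerates a delay of one step, but not of two. For long delays, \eqref{threshold} permits steps about $4.6$ times as long as the Lipschitz estimate does. Quadratic test problems do not reveal the threshold, since they converge for all $\gamma\geq1$ and all $\tau$.

Section 2 collects the preliminary facts. Section 3 states the results and outlines the argument. Section 4 treats two applications, and section 5 lists what remains open. The theorems are proved in section 6.

\section{Mathematical Preliminaries}
A function is called $L$-smooth if its gradient is $L$-Lipschitz. A differentiable function $U$ is convex and $L$-smooth exactly when
\begin{equation}\label{smooth}
0\leq U(x)-U(x')-\langle\nabla U(x'),x-x'\rangle\leq\tfrac L2\|x-x'\|^2\quad\text{for all }x,x';
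\end{equation}
see \cite[Theorem 2.1.5]{nesterov}. We write $\prox^f_c(x)=\arg\min_u\{f(u)+\frac c2\|u-x\|^2\}$.

\subsection{Basic properties}
The first lemma is classical when $U=\varphi$, and the same proof covers majorants.

\begin{lemma}\label{major}
Let $U$ be $L$-smooth, and let $\varphi\leq U$ be convex and differentiable. Then, for all $x,x'$,
$$U(x)\geq\varphi(x')+\langle\nabla\varphi(x'),x-x'\rangle+\frac1{2L}\|\nabla U(x)-\nabla\varphi(x')\|^2.$$
\end{lemma}
\begin{proof}
Subtract from $U$ the tangent of $\varphi$ at $x'$. The difference $F$ is nonnegative and $L$-smooth, so $0\leq F(x-\frac1L\nabla F(x))\leq F(x)-\frac1{2L}\|\nabla F(x)\|^2$.
\end{proof}

Next we eliminate the exact block. This is a standard device; see, for example, \cite{hong}.

\begin{lemma}\label{marginal}
Let $g$ be proper and convex, and let $H$ be convex on $\RR^{n_1}\times\dom g$ and $L$-smooth in $x$. Suppose that $\varphi(x):=\min_y\{H(x,y)+g(y)\}$ is attained for every $x$. Then $\varphi$ and $\frac L2\|\cdot\|^2-\varphi$ are convex and $L$-smooth. If $\bar y$ attains $\varphi(\bar x)$, then $U=H(\cdot,\bar y)+g(\bar y)$ satisfies
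$$U\geq\varphi,\qquad U(\bar x)=\varphi(\bar x),\qquad\nabla U(\bar x)=\nabla\varphi(\bar x).$$
\end{lemma}
\begin{proof}
The function $\varphi$ is finite and convex, and $U$ touches it from above at $\bar x$. Hence the only subgradient of $\varphi$ at $\bar x$ is $\nabla U(\bar x)$, and $\varphi$ inherits \eqref{smooth} at $x'=\bar x$. Finally, \eqref{smooth} is preserved on passing from $\varphi$ to $\frac L2\|\cdot\|^2-\varphi$.
\end{proof}

\subsection{The Dirichlet kernel}
Throughout, $\tau\geq1$ and
$$N=2\tau+1,\qquad D(t)=\frac{\sin Nt}{N\sin t}=\frac1N\sum_{|j|\leq\tau}e^{2ijt},\qquad a=-\min_tD(t).$$
With this notation, $\gamma_\tau=(1+aN)/2$.

\begin{lemma}\label{kernel}
We have $aN\sin\frac{3\pi}{2N}\geq1$, $a\geq\frac2{3\pi}$ and $a\cos\frac\pi N\leq\frac29$. If $\tau\geq2$, then $a\leq\frac14$. Moreover,
$$\max\Big\{1,\frac\tau5\Big\}\leq\gamma_\tau\leq\frac{\tau+1}2,\qquad\lim_{\tau\to\infty}\frac{\gamma_\tau}\tau=-\min_{\alpha>0}\frac{\sin\alpha}\alpha=0.2172\ldots$$
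\end{lemma}
\begin{proof}
Evaluating $D$ at $t_0=3\pi/(2N)$ gives the first two bounds. By symmetry we may minimize $D$ over $[0,\pi/2]$. Since $D\geq0$ on $[0,\pi/N]$ and $D\geq D(t_0)$ on $[t_0,\pi/2]$, we have $a=-D(\alpha/N)$ for some $\alpha\in[\pi,3\pi/2]$. The limit follows by uniform convergence on this interval.

Now use $\cos v\leq1-\frac38v^2$ for $v\in[0,\pi/2]$. With $v=\frac{3\pi}2-\alpha$,
$$N\sin\frac\alpha N\geq\alpha\Big(1-\frac{3\pi^2}{8N^2}\Big)\geq\alpha\cos\frac\pi N,\qquad-\sin\alpha\leq1-\frac38v^2\leq\frac\pi3-\frac29v=\frac29\alpha.$$
This proves the third bound, which gives $a\leq\frac14$ for $N\geq7$. Directly, $a=\frac14$ for $N=5$ and $a=\frac13$ for $N=3$. The bounds on $\gamma_\tau$ follow.
\end{proof}

\section{Main results}
\subsection{Assumptions and convergence results}
\begin{assumption}\label{A1}
The functions $f$ and $g$ are proper, lower semicontinuous and convex. The function $H$ is finite and convex on $\RR^{n_1}\times\dom g$, and $H(x,\cdot)+g$ has a minimizer for every $x$. Problem \eqref{problem} has a solution $(x^*,y^*)$, with value $\Psi^*$.
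\end{assumption}
\begin{assumption}\label{A2}
There is $L>0$ such that $H(\cdot,y)$ is $L$-smooth for every $y\in\dom g$.
\end{assumption}
\begin{assumption}\label{A3}
The number $R=\sup\{\|x-x^*\|:\Psi(x,y)-\Psi^*\leq4(\Psi(z^0)-\Psi^*)\}$ is finite.
\end{assumption}

By convexity, $R$ is at most four times the corresponding radius of the level set $\{\Psi\leq\Psi(z^0)\}$. So Assumption \ref{A3} holds when that set is bounded. We need no smoothness in $y$, and the $y$-subproblems may have several solutions.

\begin{theorem}[Convergence at and above the threshold]\label{thm1}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\{z^k\}$ be generated by \eqref{scheme} with $c=\gamma L$. If $\gamma\geq\gamma_\tau$, then $\Psi(z^k)\to\Psi^*$. If $\gamma>\gamma_\tau$, then for all $k\geq0$,
$$\Psi(z^k)-\Psi^*\leq\frac1{k+1}\left[98\gamma LR^2+7(\tau+1)\Big(1+\frac{2\tau}{\gamma-\gamma_\tau}\Big)(\Psi(z^0)-\Psi^*)\right].$$
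\end{theorem}

For a fixed ratio $\gamma/\gamma_\tau>1$, this bound is $\mathcal{O}(\tau/k)$.

\begin{theorem}[Failure below the threshold]\label{thm2}
Let $0<\gamma<\gamma_\tau$ and $f=g=0$. There are a strongly convex function $H$ on $\RR^4\times\RR^2$ with Lipschitz gradient and a point $x^0$ with the following property. If $L$ is the smallest constant in Assumption \ref{A2}, then the iterates of \eqref{scheme} with $c=\gamma L$ satisfy $\inf_k\Psi(z^k)>\Psi^*$.
\end{theorem}

\begin{theorem}[Quadratic coupling]\label{thm3}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $H$ be quadratic. For every $\tau$ and every $\gamma\geq1$, the iterates of \eqref{scheme} with $c=\gamma L$ satisfy
$$\sum_{k\geq1}(\Psi(z^k)-\Psi^*)\leq\frac{(\gamma+\tau)L}2\|x^0-x^*\|^2.$$
\end{theorem}

\subsection{Proof sketch}
For Theorem \ref{thm1} we adapt the two-step argument of \cite{beck,zhang}. In place of the objective gap we use an energy $E_k\geq2\gamma(\Psi(z^k)-\Psi^*)$ with two properties:
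\begin{description}
\item[(a)] $E_k-E_{k+1}$ dominates the squared norm of a subgradient at the new iterate, and also the squared step when $\gamma>\gamma_\tau$;
\item[(b)] when $\gamma>\gamma_\tau$, there is a constant $\Gamma$ with $E_k^2\leq\Gamma(E_{k-N}-E_k)$ for all $k\geq N$.
\end{description}
Property (a) rests on the following inequality, which holds along arbitrary paths.

\begin{lemma}[Delayed gradient inequality]\label{key}
Let $\psi$ be convex and $1$-smooth. Let $\{x^k\}_{k\in\ZZ}$ be any sequence with $x^k=x^{k_0}$ for $k\leq k_0$, and put $d_k=x^{k+1}-x^k$. Then, for every $K\geq k_0$,
$$\sum_{k=k_0}^{K-1}\langle\nabla\psi(x^{k-\tau}),d_k\rangle\leq\psi(x^K)-\psi(x^{k_0})+\Big(\gamma_\tau-\frac12\Big)\sum_{k=k_0}^{K-1}\|d_k\|^2.$$
\end{lemma}

To prove it, we add convexity inequalities at several lags and apply Parseval's identity. This is the multiplier method of Zames and Falb \cite{zames}, used for optimization algorithms in \cite{lessard}. The new ingredient is an explicit choice of weights that is exact for every $\tau$.

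The example in Theorem \ref{thm2} is a rotating orbit on a squared distance function plus a small quadratic. We borrow this type of construction from the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut \cite{goujaud}. Theorem \ref{thm3} follows from a telescoping sum of distances.

\section{Applications}
We return to the two problems that motivated AM-variant-I in \cite{zhang}. The first is the smoothed sum of norms
$$\Min_{x\in X}\ s(x)+\sum_{i=1}^m\sqrt{\|A_ix+b_i\|^2+\epsilon^2},$$
where $X$ is closed and convex, $s$ is convex and $L_s$-smooth, and the level sets are bounded. It takes the form \eqref{problem} when $f$ and $g$ are the indicator functions of $X$ and $[\epsilon,\infty)^m$ and
$$H(x,y)=s(x)+\frac12\sum_{i=1}^m\Big(\frac{\|A_ix+b_i\|^2+\epsilon^2}{y_i}+y_i\Big).$$
Scheme \eqref{scheme} is then linearized iteratively reweighted least squares with old weights:
$$x^{k+1}=\mathcal P_X\Big(x^k-\frac1c\Big(\nabla s(x^k)+\sum_{i=1}^m\frac{A_i^T(A_ix^k+b_i)}{y_i^{k-\tau}}\Big)\Big),\qquad y_i^k=\sqrt{\|A_ix^k+b_i\|^2+\epsilon^2},$$
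where $\mathcal P_X$ is the projection onto $X$. Theorem \ref{thm1} applies with $L=L_s+\|\sum_iA_i^TA_i\|/\epsilon$. For instance, weights that are two steps old allow any step size up to $8/(9L)$.

The second is the penalized composite model $f(x)+g(y)+\frac\rho2\|Ax-y\|^2$. Here \eqref{scheme} reads
$$x^{k+1}=\prox_c^f\Big(x^k-\frac\rho cA^T(Ax^k-y^{k-\tau})\Big),\qquad y^k=\prox^g_\rho(Ax^k).$$
The coupling is quadratic. If a solution exists, Theorem \ref{thm3} shows that any $c\geq\rho\|A\|^2$ works at every delay, even when $f$ and $g$ are nonsmooth.

\section{Discussion}
Theorems \ref{thm1} and \ref{thm2} determine all admissible constant step sizes for every constant delay, including the endpoint. Our proof uses invariance under time shifts. It therefore covers neither variable delays nor the variable parameters $c_k=\gamma L_1(y^k)$ of \cite{zhang}, where $L_1(y)$ is the smoothness constant of $H(\cdot,y)$. For variable delays bounded by $\tau$, Theorem \ref{thm2} shows only that $\gamma\geq\gamma_\tau$ is necessary. We also leave open the best rate at $\gamma=\gamma_\tau$, and the threshold when both blocks are linearized.

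\section{Proof details}
Let $\varphi$ be as in Lemma \ref{marginal}. In the proofs of Theorems \ref{thm1} and \ref{thm3} we write
$$U_j=H(\cdot,y^j)+g(y^j),\qquad G_k=\nabla U_{k-\tau}(x^k),\qquad q_k=\nabla\varphi(x^k),\qquad d_k=x^{k+1}-x^k,$$
and $\delta_k=\Psi(z^k)-\Psi^*=f(x^k)+\varphi(x^k)-\Psi^*$. The $x$-update says that
\begin{equation}\label{opt}
s_{k+1}:=-cd_k-G_k\in\partial f(x^{k+1}).
\end{equation}
Symbols introduced within a subsection are local to it.

\subsection{Proof of Theorem \ref{thm1}}
Dividing $\Psi$ by $L$, we may assume $L=1$ and $c=\gamma$. By Lemma \ref{kernel}, $\gamma\geq1$ and $\tau+2\gamma\leq7\gamma$.

\medskip\noindent\textbf{Step 1: property (a).}
Put $r_{k+1}=s_{k+1}+q_{k+1}\in\partial(f+\varphi)(x^{k+1})$. Apply Lemma \ref{major} to the pairs $(U_{k-\tau},U_{k-\tau})$ and $(U_{k-\tau},\varphi)$. Together with Lemma \ref{marginal} and \eqref{opt}, this gives
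\begin{align*}
\varphi(x^{k-\tau})&\geq U_{k-\tau}(x^k)+\langle G_k,x^{k-\tau}-x^k\rangle+\tfrac12\|G_k-q_{k-\tau}\|^2,\\
U_{k-\tau}(x^k)&\geq\varphi(x^{k+1})-\langle q_{k+1},d_k\rangle+\tfrac12\|G_k-q_{k+1}\|^2,\\
f(x^{k-\tau})&\geq f(x^{k+1})+\langle s_{k+1},x^{k-\tau}-x^k\rangle-\langle s_{k+1},d_k\rangle.
\end{align*}
Add these inequalities, substitute $G_k=-\gamma d_k-s_{k+1}$, expand the squares and drop $\frac12\|s_{k+1}+q_{k-\tau}\|^2$. The result is
\begin{align}
\delta_{k-\tau}-\delta_{k+1}\geq{}&\gamma\langle x^k-x^{k-\tau}+q_{k-\tau},d_k\rangle+\gamma^2\|d_k\|^2\nonumber\\
&+(\gamma-1)\langle r_{k+1},d_k\rangle+\gamma\langle s_{k+1},d_k\rangle+\tfrac12\|r_{k+1}\|^2.\label{one}
\end{align}
The function $\psi=\frac12\|\cdot\|^2-\varphi$ is convex and $1$-smooth. Define
\begin{align*}
w_k&=\psi(x^{k+1})-\psi(x^k)-\langle\nabla\psi(x^{k-\tau}),d_k\rangle+(\gamma_\tau-\tfrac12)\|d_k\|^2\\
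&=\langle x^k-x^{k-\tau}+q_{k-\tau},d_k\rangle+\gamma_\tau\|d_k\|^2-\varphi(x^{k+1})+\varphi(x^k).
\end{align*}
We have $\langle r_{k+1},d_k\rangle\geq\delta_{k+1}-\delta_k$ and $\langle s_{k+1},d_k\rangle\geq f(x^{k+1})-f(x^k)$. So \eqref{one} implies
\begin{equation}\label{two}
\delta_{k-\tau}-\delta_{k+1}\geq\gamma w_k+(2\gamma-1)(\delta_{k+1}-\delta_k)+\gamma(\gamma-\gamma_\tau)\|d_k\|^2+\tfrac12\|r_{k+1}\|^2.
\end{equation}

A single $w_k$ may be negative. In the manner of Willems' available storage \cite{willems}, set
$$\Sigma_k=\sup_{K\geq k}\Big(-\sum_{j=k}^{K-1}w_j\Big)\geq0.$$
Apply Lemma \ref{key} to the sequence $j\mapsto x^{\max\{j,k-\tau\}}$, with $k_0=k-\tau$. Passing to this sequence leaves $w_j$ unchanged for $j\geq k$, and the terms with $k-\tau\leq j<k$ add up to
$$\psi(x^k)-\psi(x^{k-\tau})-\langle\nabla\psi(x^{k-\tau}),x^k-x^{k-\tau}\rangle+(\gamma_\tau-\tfrac12)\sum_{j=k-\tau}^{k-1}\|d_j\|^2.$$
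This quantity therefore bounds $\Sigma_k$. By \eqref{smooth}, the Cauchy--Schwarz inequality and $\gamma_\tau-\frac12\leq\frac\tau2$, we get
\begin{equation}\label{storage}
\Sigma_k\leq\tau\sum_{j=k-\tau}^{k-1}\|d_j\|^2.
\end{equation}
In particular $\Sigma_0=0$. The definition also gives $w_k\geq\Sigma_{k+1}-\Sigma_k$. Hence, by \eqref{two}, the energy
$$E_k=\sum_{j=k-\tau}^k\delta_j+(2\gamma-1)\delta_k+\gamma\Sigma_k$$
satisfies
\begin{equation}\label{descent}
E_k-E_{k+1}\geq\tfrac12\|r_{k+1}\|^2+\gamma(\gamma-\gamma_\tau)\|d_k\|^2.
\end{equation}
It follows that $2\gamma\delta_k\leq E_k\leq E_0\leq7\gamma\delta_0$. Thus $\|x^k-x^*\|\leq R$, and $\delta_k\leq R\|r_k\|$ for $k\geq1$. Since \eqref{descent} forces $r_k\to0$, we obtain $\delta_k\to0$ for every $\gamma\geq\gamma_\tau$.

\medskip\noindent\textbf{Step 2: property (b).}
Let $\gamma>\gamma_\tau$ and $k\geq N$, and put $\Delta=E_{k-N}-E_k$. By monotonicity, $E_k$ is at most the average of $E_{k-\tau},\dots,E_k$. With \eqref{storage} this gives
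$$E_k\leq\sum_{j=k-2\tau}^k\omega_j\delta_j+\gamma\tau\sum_{j=k-2\tau}^{k-1}\|d_j\|^2,$$
where $0\leq\omega_j\leq\frac{\tau+2\gamma}{\tau+1}$ and $\sum_j\omega_j=\tau+2\gamma$. Hence $\sum_j\omega_j^2\leq49\gamma^2/(\tau+1)$. By the Cauchy--Schwarz inequality and \eqref{descent},
$$E_k\leq B\sqrt\Delta+\mu\Delta,\qquad B^2=\frac{98\gamma^2R^2}{\tau+1},\qquad\mu=\frac\tau{\gamma-\gamma_\tau}.$$
Multiplying by $E_k$ gives $E_k^2\leq\frac12E_k^2+\frac12B^2\Delta+\mu E_0\Delta$. This is (b) with $\Gamma=B^2+2\mu E_0$.

Let $A_j=E_{jN}$. As long as $A_j>0$, property (b) gives
$$\frac1{A_j}-\frac1{A_{j-1}}\geq\frac1{\Gamma+A_j}\geq\frac1{\Gamma+E_0}.$$
So $A_j\leq(\Gamma+E_0)/(j+1)$ for all $j\geq0$. Taking $j=\lfloor k/N\rfloor$, we find
$$\delta_k\leq\frac{N(\Gamma+E_0)}{2\gamma(k+1)}.$$
The stated bound follows from $N\leq2(\tau+1)$ and $E_0\leq7\gamma\delta_0$. \qed

\subsection{Proof of Theorem \ref{thm2}}
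\textbf{Step 1: a rotating orbit.}
Identify $\RR^2$ with $\CC$. Let $\theta$ attain the minimum in \eqref{threshold}, and put $\zeta=e^{i\theta}\neq1$ and $\omega=\zeta^{-\tau}$. For $\epsilon\geq0$ set
$$L=1+3\epsilon,\qquad c=\gamma L,\qquad u=c(1-\zeta)-\epsilon(2-\omega).$$
Since $1-\omega=(\zeta-1)\sum_{j=1}^\tau\zeta^{-j}$, at $\epsilon=0$ we have
$$\re(\bar u(1-\omega))=\gamma\gamma_\tau|1-\zeta|^2>\gamma^2|1-\zeta|^2=|u|^2.$$
Fix $\epsilon\in(0,\gamma)$ so small that $\re(\bar u(1-\omega))>|u|^2$ still holds. Then $|M-\bar u(1-\omega)|<M-|u|^2$ for a sufficiently large real $M$. Next choose $\Lambda>0$ so large that $p=(M-u)\omega/\Lambda$ satisfies
$$|M-\bar u(1-\omega)|\leq T:=M-|u|^2-|p|^2.$$

In $\CC^2$ take $A=(1,\Lambda)$, $B=(1,\Lambda\omega)$ and $P=(u,p)$. Their Hermitian products are
$$P^*A=\bar\omega\,(M-\bar u(1-\omega)),\qquad P^*(B-P)=T.$$
Let $C$ be the convex hull of the two circles $\{e^{i\phi}A\}$ and $\{e^{i\phi}(B-P)\}$, $\phi\in\RR$. This set is compact, is invariant under multiplication by $e^{i\phi}$, and contains $0$. On $C$ we have $\re P^*z\leq T$, with equality at $B-P$. Hence $B-P$ is the projection of $B$ onto $C$.

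The function $\frac12\operatorname{dist}(\cdot,C)^2$ is convex and $1$-smooth, and its gradient at $\zeta^kB$ is $\zeta^kP$. Define
$$H_0(x,y)=\tfrac12\operatorname{dist}((x,y),C)^2+\tfrac\epsilon2|x|^2+\tfrac\epsilon2|x-y/\Lambda|^2.$$
For $|x|=1$, the unique minimizer of $H_0(x,\cdot)$ is $y=\Lambda x$. Moreover,
\begin{equation}\label{orbit}
\nabla_xH_0(\zeta^k,\Lambda\zeta^{k-\tau})=\zeta^k(u+\epsilon(2-\omega))=c(\zeta^k-\zeta^{k+1}).
\end{equation}
So the two-sided sequence $(\zeta^k,\Lambda\zeta^k)$ obeys the recursion \eqref{scheme}.

\medskip\noindent\textbf{Step 2: reaching the orbit from a constant history.}
We must correct the first $\tau$ steps, which all use $y^0$. Enlarge the first block to $X=(x,\xi)\in\CC\times\RR$, and put $X^k=(\zeta^k,\xi^k)$ with $\xi^k=(1-\epsilon/c)^k\xi^0$. For $0\leq k<\tau$ let
$$v_k=\big(c(\zeta^k-\zeta^{k+1})-\nabla_xH_0(\zeta^k,\Lambda),\,0\big).$$
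Take a $C^\infty$ function $\chi$ on $\RR^3$ that is supported in the unit ball and equals $1$ near $0$. Set
$$b(X)=\sum_{k=0}^{\tau-1}\chi\Big(\frac{X-X^k}\ell\Big)\langle v_k,X-X^k\rangle.$$
The Hessian of $b$ is $\mathcal{O}(1/\ell)$, uniformly in $X$ and $\xi^0$. Choose $\ell$ so that $\|\nabla^2b\|\leq\epsilon/2$. Then choose $\xi^0>0$ so large that $\xi^k-\xi^{k+1}>\ell$ for all $k<\tau$. With these choices, $b$ vanishes at $0$ and at every $X^k$. Its gradient at $X^k$ is $v_k$ for $k<\tau$ and $0$ for $k\geq\tau$.

Let $H(X,y)=H_0(x,y)+\frac\epsilon2\xi^2+b(X)$. Since $\frac\epsilon2\|X\|^2+b(X)$ is strongly convex in $X$, the term $\frac\epsilon2|x-y/\Lambda|^2$ makes $H$ jointly strongly convex. The gradient of $H$ is Lipschitz, and $H$ is $L$-smooth in $X$. By \eqref{orbit} and induction, the scheme started at $X^0$ generates $z^k=(X^k,\Lambda\zeta^k)$. Therefore
$$\Psi(z^k)\geq\epsilon/2>0=\Psi(0)\geq\Psi^*\quad\text{for all }k.$$
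Finally, add to the first block a fourth coordinate $\xi'$, started at $0$, and add $\frac L2\xi'^2$ to $H$. The orbit is unchanged, and $L$ becomes the smallest constant in Assumption \ref{A2}. \qed

\subsection{Proof of Theorem \ref{thm3}}
Let $Q=\nabla^2_{xx}H$, $\|v\|_Q^2=\langle Qv,v\rangle$ and $e_k=x^k-x^*$. Write $U=U_{k-\tau}$. From \eqref{opt} and $c\geq L$ we get
\begin{align*}
f(x^{k+1})&\leq f(x^*)+\langle G_k,x^*-x^{k+1}\rangle+\tfrac c2(\|e_k\|^2-\|e_{k+1}\|^2-\|d_k\|^2),\\
\varphi(x^{k+1})&\leq U(x^{k+1})\leq U(x^k)+\langle G_k,d_k\rangle+\tfrac c2\|d_k\|^2.
\end{align*}
Expand the quadratic $U$ about $x^k$ and about $x^{k-\tau}$. At the latter point its tangent is also a tangent of the convex function $\varphi$. Hence
$$U(x^k)+\langle G_k,x^*-x^k\rangle+\tfrac12\|e_k\|_Q^2=U(x^*)\leq\varphi(x^*)+\tfrac12\|e_{k-\tau}\|_Q^2.$$
Adding the three inequalities gives
$$\delta_{k+1}\leq\tfrac c2(\|e_k\|^2-\|e_{k+1}\|^2)+\tfrac12(\|e_{k-\tau}\|_Q^2-\|e_k\|_Q^2).$$
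Every partial sum of the right-hand side is at most $\frac c2\|e_0\|^2+\frac\tau2\|e_0\|_Q^2$, and $\|Q\|\leq L$. \qed

\subsection{Proof of Lemma \ref{key}}
Redefine $x^k=x^K$ for $k>K$, and let all sums over $k$ run through $\ZZ$. Put
$$p_k=\nabla\psi(x^k),\qquad\Delta=\psi(x^K)-\psi(x^{k_0}),\qquad\beta=\gamma_\tau-\tfrac12=aN/2.$$
We must show that
$$T:=\Delta+\beta\sum_k\|d_k\|^2-\sum_k\langle p_k,d_{k+\tau}\rangle\geq0.$$
For each $l\in\ZZ$, apply Lemma \ref{major} with $U=\varphi=\psi$ at the points $x^{k+l}$ and $x^k$, and sum over $k$:
\begin{equation}\label{lag}
l\Delta\geq\sum_k\Big(\langle p_k,x^{k+l}-x^k\rangle+\tfrac12\|p_{k+l}-p_k\|^2\Big).
\end{equation}
If $\tau=1$, then $\beta=\frac12$. In this case $T\geq0$ follows from \eqref{lag} with $l=2$ and the bound $\sum_k\langle p_k,d_k\rangle\geq\Delta-\frac12\sum_k\|d_k\|^2$ given by \eqref{smooth}. From now on $\tau\geq2$, so $\frac2{3\pi}\leq a\leq\frac14$.

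\medskip\noindent\textbf{Step 1: reduction to a trigonometric inequality.}
Define weights $v_l\geq0$ by adding three contributions:
$$\frac a2\ \text{ at }l=\tau,\tau+1;\qquad\frac{1-2a}N\ \text{ at each }|l|\leq\tau;\qquad\frac{a^2}2\ \text{ at }l=\pm1.$$
Then $\sum_llv_l=\beta$, and
$$V(t):=\sum_lv_l(e^{2ilt}-1)=a(e^{iNt}\cos t-1)+(1-2a)(D(t)-1)-2a^2\sin^2t.$$
Let $m_k=\sum_lv_l(x^{k+l}-x^k)-\beta d_{k+\tau}$. The weighted sum of the inequalities \eqref{lag} gives
\begin{equation}\label{form}
\beta T\geq\beta^2\sum_k\|d_k\|^2+\sum_k\langle p_k,m_k\rangle+\frac12\sum_lv_l\sum_k\|p_{k+l}-p_k\|^2.
\end{equation}
For $0<t<\pi$ set $S=aN\sin t$, $W=-\re V(t)\geq0$, and
$$\hat x(t)=\frac{\sum_kd_ke^{-2ikt}}{e^{2it}-1},\qquad\hat p(t)=\frac{\sum_k(p_{k+1}-p_k)e^{-2ikt}}{e^{2it}-1}.$$
The sequence $m$ has finite support, and $\sum_km_ke^{-2ikt}=(V-iSe^{iNt})\hat x$. It has sum zero because $\sum_llv_l=\beta$. So $M_k=\sum_{j\leq k}m_j$ also has finite support, and $\sum_k\langle p_k,m_k\rangle=-\sum_k\langle p_{k+1}-p_k,M_k\rangle$. We may thus apply Parseval's identity to every term of \eqref{form}:
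$$\beta T\geq\frac1\pi\int_0^\pi\Big(S^2\|\hat x\|^2+\re\big((V-iSe^{iNt})\,\hat p^*\hat x\big)+W\|\hat p\|^2\Big)dt.$$
The integrand is nonnegative if $|V-iSe^{iNt}|^2\leq4S^2W$. This condition is symmetric under $t\mapsto\pi-t$, so fix $t\in(0,\pi/2]$ and write
$$s=\sin Nt,\qquad\eta=-\cos Nt,\qquad u=\cos t,\qquad D=D(t)=as/S.$$
The condition becomes
\begin{equation}\label{trig}
\Big(\frac WS-s\Big)^2+(uD+\eta)^2\leq4W,\qquad W=a(1+u\eta)+(1-2a)(1-D)+2a^2(1-u^2).
\end{equation}
The remaining two steps prove \eqref{trig}.

\medskip\noindent\textbf{Step 2: the case $s\geq0$.}
Here $0\leq D<1$. Put
$$X=1+u\eta+2a(1-u^2)\in[0,2],\qquad Y=1-D,\qquad\nu=\frac1a-2\in[2,2.72].$$
Then $W=a(X+\nu Y)$ and $2Ws/S=2DX+2\nu DY$. Also,
$$s^2+(uD+\eta)^2=1+2uD\eta+u^2D^2\leq Y^2+2DX.$$
It therefore suffices to prove
\begin{equation}\label{pos}
W^2/S^2-4W+Y^2-2\nu DY\leq0.
\end{equation}

\emph{Suppose $D\leq\frac13$.} We first check that $S\geq\frac23Y$. If $Nt\geq3\pi/2$, then $S\geq1$ by Lemma \ref{kernel}. Otherwise $Nt\leq\pi$. Then Lemma \ref{kernel} and concavity of the sine give $S\geq2Nt/(3\pi)$, while $D\geq\sin(Nt)/(Nt)\geq1-Nt/\pi$.

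Next, $\varrho=W/Y$ lies in $[1-2a,1+a]\subseteq[\frac12,\frac54]$. The left side of \eqref{pos} is at most
$$\tfrac94\varrho^2-4\varrho Y+5Y^2-4Y.$$
This function of $(\varrho,Y)$ is convex, and it is negative at the four corners of $[\frac12,\frac54]\times[\frac23,1]$. So \eqref{pos} holds.

\emph{Suppose $D\geq\frac13$.} Let $\xi=N\sin t$. We have
$$1+u\eta=\sin^2\tau t+\sin^2(\tau+1)t,\qquad Y=\frac2N\sum_{|j|\leq\tau}\sin^2jt.$$
From $|\sin jt|\leq|j|\sin t$ and $N\geq5$, we obtain $X\leq(\frac12+N^{-2})\xi^2\leq0.54\,\xi^2$ and $\nu Y\leq\nu\xi^2/6\leq0.46\,\xi^2$. Consequently $X+\nu Y\leq\xi^2$ and $X+\frac23\nu Y\leq0.847\,\xi^2\leq4a\xi^2$. Hence
$$\frac{W^2}{S^2}-4W=\frac{X+\nu Y}{\xi^2}\,(X+\nu Y-4a\xi^2)\leq\frac{\nu Y}3.$$
The left side of \eqref{pos} is then at most $Y(\frac\nu3+\frac23-\frac{2\nu}3)\leq0$.

\medskip\noindent\textbf{Step 3: the case $s<0$.}
Now $t>\pi/N$. Put $\sigma=-s$, $b=au$ and $\kappa=a(1-2a)$. Then $0\leq b\leq\frac29$ by Lemma \ref{kernel}, and $0\leq\kappa\leq\frac18$. Inequality \eqref{trig} says that $\Theta(S)\geq0$, where
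$$\Theta(S)=4W-\Big(\frac WS+\sigma\Big)^2-\Big(\eta-\frac{b\sigma}S\Big)^2,\qquad W=1+b\eta-2b^2-\kappa\Big(1-\frac\sigma S\Big).$$
Hold $b,\kappa,\sigma,\eta$ fixed and regard $S$ as a free variable. Then $W$ is affine and nondecreasing in $1/S$, and exceeds $\frac12$ at $1/S=0$. Hence $\Theta$ is a concave function of $1/S\geq0$, and it is positive at $1/S=0$. So it is enough to find $S_0\in(0,S]$ with $\Theta(S_0)\geq0$.

Lower bounds on $S$ come from $D\geq-a$ at nearby points. For $|\vartheta|\leq\pi/2$, this fact and concavity of the sine on $[0,\pi]$ give
\begin{equation}\label{tangent}
S+b\vartheta\geq aN\sin(t+\vartheta/N)\geq-\sin(Nt+\vartheta)=\sigma\cos\vartheta+\eta\sin\vartheta.
\end{equation}

\emph{Suppose $\eta\leq b$.} Put $q=b-\eta$, and write $(\sigma,q)=S_0(\cos\omega,\sin\omega)$ with $S_0>0$ and $0\leq\omega<\pi/2$. Taking $\vartheta=-\omega$ in \eqref{tangent} and using $\omega\geq\sin\omega$, we get $S\geq S_0$. Since $S_0^2=1-b^2+2bq$, we have $0.97\leq S_0\leq\frac{11}9$.

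Let $h=\tan(\omega/2)\in[0,1]$ and $w=1-\cos\omega=h\sin\omega$. At $S_0$,
$$W=1-b^2-bq-\kappa w,\qquad S_0^2-W=3bq+\kappa w,\qquad|\eta-b\sigma/S_0|=|bw-q|\leq q.$$
Using $\sigma^2+q^2=S_0^2$ and $2w=(1+h^2)\sin^2\omega$, we find
$$\Theta(S_0)\geq2Ww-\frac{(S_0^2-W)^2}{S_0^2}=\sin^2\omega\,\Big[(1+h^2)W-\Big(3b+\frac{\kappa h}{S_0}\Big)^2\Big].$$
The bracket is positive, because $3b+\kappa h/S_0<0.8$ and
$$(1+h^2)W=(1-b^2)(1+h^2)-2bS_0h-2\kappa h^2\geq0.95-0.55h+0.7h^2>0.8.$$

\emph{Suppose $\eta>b$.} This time put $q=\eta-b$, $h=q/(1+\sigma)\in(0,1]$ and $S_0=\sigma+qh$. Taking $\vartheta=2\arctan h\leq2h$ in \eqref{tangent} gives
$$S\geq\frac{\sigma(1-h^2)+2\eta h}{1+h^2}-2bh=S_0+\frac{b^2h^2}{(1+\sigma)(1+h^2)}\geq S_0.$$
Let $\lambda=\eta/(1+\sigma)\in(0,1]$, so that $1/(1+\sigma)=(1+\lambda^2)/2$. Then
$$h=\lambda-\tfrac b2(1+\lambda^2),\qquad S_0=1-2b\lambda+\tfrac{b^2}2(1+\lambda^2)\geq(1-b\lambda)^2.$$
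At $S_0$, direct substitution gives $S_0\eta-b\sigma=q(1-b\lambda)$ and $W-S_0\sigma=qr$, where
$$r=h+3b-\frac{\kappa h}{S_0}=\lambda+\frac b2(5-\lambda^2)-\frac{\kappa h}{S_0}.$$
Therefore
\begin{align*}
S_0^2\,\Theta(S_0)&=4WS_0(S_0-\sigma)-(W-S_0\sigma)^2-(S_0\eta-b\sigma)^2\\
&=q^2\big[2(1-\lambda^2)S_0^2+4S_0hr-r^2-(1-b\lambda)^2\big]\ \geq\ q^2S_0\,F(S_0,h,r),
\end{align*}
where
$$F(S_0,h,r)=2(1-\lambda^2)S_0+4hr-r^2/S_0-1.$$
From $b\leq\frac29$, $\kappa\leq\frac18$, $0<h\leq\lambda$ and $2\lambda-1\leq\lambda^2\leq\lambda$, we obtain
$$S_0\geq S_1:=1-\frac{2\lambda}5,\qquad h\geq h_1:=\frac{8\lambda-1}9,\qquad\frac{7\lambda}9\leq r\leq\frac{7\lambda+6}9.$$
For $r\geq0$, the function $F$ is nondecreasing in its first two arguments and concave in the third. Only the two endpoints for $r$ remain to be checked:
\begin{align*}
2025\,S_1F\big(S_1,h_1,\tfrac{7\lambda}9\big)&=(2025-3130\lambda+1253\lambda^2)+\lambda^3(1000-648\lambda),\\
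2025\,S_1F\big(S_1,h_1,\tfrac{7\lambda+6}9\big)&=20+(1-\lambda)(505+315\lambda-352\lambda^2+648\lambda^3).
\end{align*}
The quadratic in the first line has negative discriminant, and the cubic in the second line is at least $153$ on $[0,1]$. Both lines are thus positive on $[0,1]$, and $\Theta(S_0)\geq0$. This proves \eqref{trig}, and with it the lemma. \qed

\end{document}
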